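# Lower bounds for weighted hit-and-run chains and a perfect sampler for logarithmic separable concave distributions on simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with sampling $n$ non-negative integers with sum $K$ from a logarithmic separable concave distribution by a "hit-and-run" chain, which resamples two coordinates at each step. Kijima and Matsui showed that the chain mixes in $O(n^2\ln K)$ steps when the pair is chosen uniformly. We allow the pairs to be drawn independently from any fixed distribution, which may be tuned to the target. For $n\ge3$ and $K\ge n^C$, where $C$ is an absolute constant, we construct one target on which every such chain has worst-start mixing time $\Omega(n\ln K\cdot\min\{n,\ln K/\ln n\})$. Hence, if also $K\ge n^n$, no tuning improves the worst-case bound $O(n^2\ln K)$ by more than a constant factor. We also give closed Jackson networks with four nodes and multiple servers on which their perfect sampler needs $\Omega(K^{1/3})$ expected transitions under every ordering of the nodes.

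## 1 Introduction

Chains that repeatedly redistribute the contents of two coordinates are well understood for the uniform distribution on a simplex. Randall and Winkler [13] obtained the mixing time $\Theta(n^3\ln n)$ for consecutive pairs. Smith [14] obtained $\Theta(n\ln n)$ for uniformly chosen pairs on the continuous simplex. Chen et al. [3] treated pairs from an arbitrary connected graph, with a bound that does not depend on the side length $K$ of the discrete simplex.

Kijima and Matsui [7] treated all logarithmic separable concave distributions. With uniformly chosen pairs, their chain mixes in $\binom n2\ln(K\varepsilon^{-1})$ steps. Gaudillière and Reygner [6] studied a chain that moves one particle at a time. For products of ultra log-concave weights they found its worst-case order, which is at least linear in $K$.

The factor $n^2$ in [7] is needed for uniform pairs: if all but two coordinates are nearly frozen, the chain must wait for the only useful pair. That example disappears when the useful pair is chosen more often, and tuning selection probabilities is a common way to accelerate a chain [1, 11]. For the analogous minimization of a separable quadratic function, a result of Necoara, Nesterov and Glineur [10] gives pair probabilities with contraction factor $1-1/(n-1)$ per step. One might therefore hope for $O(n\ln K)$ steps after tuning.

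We show that this fails. For $K\ge n^C$, a single distribution forces $\Omega(n\ln K\cdot\min\{n,\ln K/\ln n\})$ steps for every choice of pair probabilities. We know of no earlier lower bound valid for all choices beyond coupon collecting, which gives the order $n\ln n$.

The construction divides the distances from the mode into many windows, each with its own bottleneck. No choice of probabilities serves all the bottlenecks well. The difficulty is to prove that the delays add up, since cancellation between coordinates might let the chain skip windows or relax several of them together. We exclude this by a Harnack-type inequality for the density of the chain and a coupling with a linear chain. Both hold for arbitrary pair probabilities.

Kijima and Matsui also gave a perfect sampler, based on monotone coupling from the past (CFTP) [12] and consecutive pairs. They bounded its expected number of transitions by $O(n^3\ln(Kn))$ under an extra condition. For single-server Jackson networks, sorting the nodes ensures that condition. They proposed the sampler for multiple servers as well [8]. We show that in this case every ordering can require time exponential in the input length.

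## 2 Preliminaries and Results

### 2.1 Weighted Hit-and-Run Chains

We write $x(i)$ for the $i$th coordinate of a vector, $e_i$ for the $i$th unit vector, and $\|\cdot\|$ for the $\ell_1$ norm. Let
$$\Xi=\Big\{x\in\mathbb Z_+^n \;\Big|\; \sum_i x(i)=K\Big\}.$$
A distribution $\pi$ on $\Xi$ is *logarithmic separable concave* if $\pi(x)\propto\prod_if_i(x(i))$, where each $f_i$ is positive and log-concave on $\mathbb Z_+$.

Let $p=(p_{ij})$ be a probability distribution on unordered pairs of distinct indices. The chain $\mathcal M_p$ draws $\{i,j\}$ from $p$, independently of the past, and puts $k=x(i)+x(j)$. It replaces $(x(i),x(j))$ by $(l,k-l)$, where $l\in\{0,\dots,k\}$ has probability proportional to $f_i(l)f_j(k-l)$. Its mixing time is
$$\tau_p(\varepsilon)=\inf\Big\{t\;\Big|\;\max_{x\in\Xi}d_{\rm TV}(P_x^t,\pi)\le\varepsilon\Big\},$$
where $P^t_x$ is the law at time $t$ from the initial state $x$.

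We use two results of [7].

- ([7, Lemma 3.1]) The distribution function $G^k$ of $l$ satisfies the *alternating inequalities* $G^{k+1}(l)\le G^k(l)\le G^{k+1}(l+1)$ for $0\le l\le k$. Thus, under the quantile coupling, both new coordinates are non-decreasing in $k$.
- ([7, Theorem 3.2]) If $p$ is uniform on all pairs, then $\tau_p(1/4)=O(n^2\ln(4K))$.

**Example 1** A closed Jackson network with parameters $\alpha_i>0$ and $s_i$ servers at node $i$ has the product form solution given by
$$f_i(0)=1,\qquad \frac{f_i(y)}{f_i(y-1)}=\frac{\alpha_i}{\min\{y,s_i\}}\quad(y\ge1).$$
These functions are log-concave.

### 2.2 Main results

**Theorem 2.1** *There are absolute constants $c,C>0$ with the following property. For all integers $n\ge3$ and $K\ge n^C$, there is a logarithmic separable concave distribution on $\Xi$ such that every $p$ satisfies*
$$\tau_p(1/4)\ \ge\ c\,n\ln K\cdot\min\Big\{n,\frac{\ln K}{\ln n}\Big\}.$$

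Together with the upper bound of [7], this gives
$$\sup_\pi\,\inf_p\,\tau_p(1/4)=\Theta(n^2\ln K)\qquad\text{for } n\ge3,\ K\ge n^{\max\{n,C\}}.$$
We prove Theorem 2.1 in Section 3.

Given an ordering of the indices, the perfect sampler of [7] applies monotone CFTP to $\mathcal M_p$ with $p$ uniform on consecutive pairs.

**Theorem 2.2** *For every integer $M\ge2$, there is a closed Jackson network with four nodes, $K=50M^3$ customers and integer parameters of $O(\ln M)$ bits that has the following property. For every ordering of the nodes and every $p$ supported on consecutive pairs, $\tau_p(1/4)>M/200$. Moreover, CFTP for $\mathcal M_p$ uses more than $M/200$ transitions with probability at least $1/2$.*

Thus the extra condition in [7, Theorem 4.3] cannot be dropped, even if the best ordering is used. We prove Theorem 2.2 in Section 4.

## 3 Approximate Sampler

In this section $n\ge3$ and $K\ge n^C$, where $C$ is a sufficiently large absolute constant. All implied constants are absolute. In particular, they do not depend on $p$.

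### 3.1 The Distribution

Put
$$N=\lceil n^2\ln K\rceil,\qquad R=N^{10},\qquad Q=N^{200},\qquad L=\lfloor\log_QK\rfloor-4.$$
As $C\to\infty$, we have $N\to\infty$ and $\ln N/\ln K\to0$, uniformly in $n$ and $K$. So we may assume that $N$ is large and that
$$\frac{\ln K}{400}\le L\ln N\le\frac{\ln K}{200}.\tag{1}$$

We choose a family $\mathcal S$ of index sets according to the size of $K$.

**Case I:** $\ln K\le n^3$. Let $\mathcal S$ consist of the $n$ singletons. Here $n$ is large, because $n^3\ge C$, and $N\le n^5$.

**Case II:** $\ln K>n^3$. Take three disjoint sets of $\lfloor n/3\rfloor$ indices, each labelled by the residues modulo $\lfloor n/3\rfloor$. Let $\mathcal S$ consist of the triples with labels $(a,a',a+a')$. No pair lies in two of these triples. Here $N\le(\ln K)^2$, so (1) gives $L\ge(\ln K)^{2/3}\ge|\mathcal S|\ge n^2/25$.

Let $S_1,\dots,S_L$ run cyclically through $\mathcal S$. The interval $[Q^\ell,Q^{\ell+1}]$ is the $\ell$th *window*, and the indices in $S_\ell$ are *heavy* in that window. Let $W_i$ be the union of the windows in which $i$ is heavy. For $s\ge0$ define
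$$\gamma_i(s)=\frac{R}{\min\{s'\in W_i\mid s'\ge s\}},\qquad g_i(s)=\exp\int_0^s\gamma_i,$$
with $\gamma_i(s)=0$ if the set is empty. Then $\gamma_i$ is non-increasing, and
$$0\le\gamma_i(s)\le\min\{1,R/s\}.\tag{2}$$

Fix $m\in\Xi$ with $m(i)\ge\lfloor K/n\rfloor$ for all $i$, and set
$$f_i(y)=N^{-|y-m(i)|}\,g_i(|y-m(i)|).$$
The function $\ln g_i(s)-s\ln N$ is concave and decreasing, so $f_i$ is log-concave. By (2), $\pi(x)/\pi(m)\le(e/N)^{\|x-m\|}$. Summing over $x$ gives $1/\pi(m)\le(1+O(1/N))^n$, and hence
$$\pi(m)=1-O(N^{-1/2}).\tag{3}$$

From now on $p$ is arbitrary and fixed.

### 3.2 A Chain on Real Vectors

For $r>0$, let $\varphi_{ij}^r$ be the probability density on $(0,1)$ proportional to $g_i(vr)g_j((1-v)r)$.

The *real chain* $(u_t)$ on $\mathbb R^n$ draws $\{i,j\}$ from $p$ and puts $k=u(i)+u(j)$. It replaces $(u(i),u(j))$ by $(Vk,(1-V)k)$, where $V$ has density $\varphi_{ij}^{|k|}$. If $k=0$, take $V$ uniform. We will show that this chain approximates the displacement of $\mathcal M_p$ from $m$.

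**Lemma 3.1**

*(a) The density $\varphi^r_{ij}$ is log-concave and is at most $11R$.*

*(b) Let $v,v'\in(0,1)$. If both $\frac{v'r'}{vr}$ and $\frac{(1-v')r'}{(1-v)r}$ lie in $[e^{-\epsilon},e^\epsilon]$, then $\varphi_{ij}^r(v)\le e^{4R\epsilon}\varphi_{ij}^{r'}(v')$.*

*(c) Fix a window $\ell$. Put $\theta_i=R+1$ for $i\in S_\ell$ and $\theta_i=1$ otherwise. If $N^{40}Q^\ell\le r\le N^{-40}Q^{\ell+1}$, then $\varphi^r_{ij}$ is within $O(N^{-30})$ of $\mathrm{Beta}(\theta_i,\theta_j)$ in total variation.*

**Proof:** Write $\varphi=\varphi_{ij}^r$.

(a) Log-concavity follows from that of $g_i$ and $g_j$. By (2), $-R/(1-v)\le(\ln\varphi)'(v)\le R/v$ almost everywhere. If $v\le1/2$, it follows that $\varphi\ge\varphi(v)/e$ on $[v,v+1/(4R)]$. Hence $\varphi(v)\le4eR$. The case $v\ge1/2$ is symmetric.

(b) By (2), $\ln g_i(s)$ is $R$-Lipschitz as a function of $\ln s$. The hypothesis also gives $r'/r\in[e^{-\epsilon},e^\epsilon]$. So the numerator and the normalizing integral each change by a factor of at most $e^{2R\epsilon}$.

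(c) The proof of (a) applies to the Beta density too. So both laws give mass $O(N^{-30})$ to the complement of $J=(N^{-40},1-N^{-40})$.

For $v\in J$, both $vr$ and $(1-v)r$ lie in the interior of the window. There $g_i(s)\propto s^R$ if $i\in S_\ell$. Otherwise $\gamma_i\le R/Q^{\ell+1}$ there, so $\ln g_i(vr)$ varies over $J$ by at most $Rr/Q^{\ell+1}\le N^{-30}$. The same holds for $j$. Thus the two densities are proportional on $J$ up to a factor $1+O(N^{-30})$. □

Let $H_a=\{u\in\mathbb R^n\mid\sum_iu(i)=a\}$.

**Lemma 3.2** *Let $u_0\in H_0$ satisfy $\|u_0\|\le Q^{L+3}$. There are a state $X_0\in\Xi$ and a coupling of $\mathcal M_p$ with the real chain such that, for each $t\le N$,*
$$\Pr[\|X_t-m-u_t\|\ge Q]=O(1/N).$$

**Proof:** Round $u_0$ to an integer vector $Z_0\in H_0$ with $\|Z_0-u_0\|\le n$. Then $\|Z_0\|\le K/Q+n\le\lfloor K/n\rfloor$. Put $X_0=m+Z_0$.

Let $Z_t$ evolve by splitting the sum $k$ of the selected pair as $(l,k-l)$. Here $l$ is an integer between $0$ and $k$ inclusive, with weight $g_i(|l|)g_j(|k-l|)$. The norm of $Z_t$ never increases, so every such split keeps $m+Z_t$ in $\Xi$.

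The update of $X_t-m$ gives the same relative weights to these splits. Each further step of $l$ away from the interval between $0$ and $k$ multiplies the weight by at most $(e/N)^2$. So the two updates differ by $O(N^{-2})$ in total variation. We can therefore keep $X_t=m+Z_t$ for $N$ steps with probability $1-O(1/N)$.

Next we couple $Z_t$ with $u_t$, using the same pairs. We need two estimates.

First, real updates with sums $k$ and $k'$ can be coupled so that the resulting pairs are at distance $|k-k'|$. This is automatic if $kk'\le0$. By symmetry it remains to treat $0<k<k'$. The ratio $g_j(k'-y)/g_j(k-y)$ is non-decreasing in $y$, so the first coordinate increases stochastically with the sum. The same is true of the second coordinate (compare [4]). The quantile coupling orders both coordinates at once, which gives the claim.

Second, the integer and real updates with the same integer sum $k\neq0$ can be coupled at expected distance $O(R)$. By Lemma 3.1(a), the density of the first real coordinate is unimodal and is at most $11R/|k|$. Comparing sums with integrals shows that the two distribution functions differ by $O(R/|k|)$. Integrating over an interval of length $|k|$ gives the claim. For $k=0$ the two updates agree.

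Combining these couplings gives $\mathrm E\|Z_t-u_t\|\le n+O(Rt)=O(N^{11})$. Markov's inequality finishes the proof. □

We now choose a random initial state. Equip each $H_a$ with Lebesgue measure in any $n-1$ of the coordinates. Define on all of $\mathbb R^n$
$$\rho_0(u)=\kappa\,\big(1+\|u\|/Q^{L+2}\big)^{-2n},$$
where $\kappa$ is such that $\int_{H_0}\rho_0=1$. In the rest of this section, $\Pr$ refers to the real chain started from this density on $H_0$, and $\Pr_z$ refers to the chain started at $z$.

The variable $\|u_0\|/Q^{L+2}$ has density proportional to $r^{n-2}(1+r)^{-2n}$. Its mean is $(n-1)/n$, and the mean of its reciprocal is $(n+1)/(n-2)\le4$. Hence
$$\Pr[Q^{L+1}\le\|u_0\|\le Q^{L+3}]\ge1-5/Q.\tag{4}$$

Write $u^{ij,v}$ for the vector $u$ with coordinates $i,j$ replaced by $(vk,(1-v)k)$, where $k=u(i)+u(j)$. Define
$$\rho_{t+1}(u)=\sum_{\{i,j\}:\ u(i)u(j)>0}p_{ij}\;\varphi^{|k|}_{ij}\!\big(u(i)/k\big)\int_{\mathbb R}\rho_t(u^{ij,v})\,dv.\tag{5}$$

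For every $a$, the restriction of $\rho_t$ to $H_a$ is the density obtained by running the real chain for $t$ steps from the restriction of $\rho_0$. Indeed, the mass on the line through $u$ in direction $e_i-e_j$ is $|k|\int\rho_t(u^{ij,v})\,dv$. An update spreads this mass with density $\varphi^{|k|}_{ij}(u(i)/k)/|k|$.

The next lemma is the Harnack-type inequality. Propagation of a Lipschitz bound for a log-density also appears in [2, Lemma 1]. Here the bound concerns relative changes of the coordinates, and it compares different hyperplanes $H_a$.

**Lemma 3.3** *If $t\le N$ and $|u'(i)-u(i)|\le N^{-12}|u(i)|$ for all $i$, then $\rho_t(u)\le2\rho_t(u')$.*

**Proof:** Call $u'$ *$\epsilon$-close* to $u$ if it arises by multiplying each coordinate of $u$ by a number in $[e^{-\epsilon},e^\epsilon]$. We show by induction that in this case
$$\rho_t(u)\le e^{(2n+4Rt)\epsilon}\rho_t(u').$$
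For $t=0$ this follows from the definition.

The same pairs occur in (5) for $u$ and for $u'$. In each such pair the two coordinates have the same sign, so $k'/k\in[e^{-\epsilon},e^\epsilon]$. Hence $(u')^{ij,v}$ is $\epsilon$-close to $u^{ij,v}$ for every real $v$. The induction hypothesis and Lemma 3.1(b) now give the bound for $t+1$.

Finally take $\epsilon=2N^{-12}$, for which $(2n+4Rt)\epsilon\le10/N\le\ln 2$. □

### 3.3 The Linear Chain of a Window

Fix a window $\ell$, and let $\theta$ be as in Lemma 3.1(c). The *linear chain* draws $\{i,j\}$ from $p$ and replaces $(u(i),u(j))$ by $(Uk,(1-U)k)$, where $k=u(i)+u(j)$ and $U\sim\mathrm{Beta}(\theta_i,\theta_j)$. This is a weighted form of the Kipnis–Marchioro–Presutti model [9], applied to vectors of arbitrary sign.

Let $A_t$ be the random matrix of its first $t$ steps. This matrix does not increase the $\ell_1$ norm. If $\eta\sim\mathrm{Dirichlet}(\theta)$ is independent of $A_t$, then $A_t\eta\sim\mathrm{Dirichlet}(\theta)$, since each step is a heat-bath update for that law.

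We define the *load* $q_\ell$ of the window and a number $b$ as follows.

- In Case I, $q_\ell$ is the probability that the selected pair contains the heavy index, and $b=\frac18n\ln n$.
- In Case II, $q_\ell$ is the probability that the selected pair lies in $S_\ell$, and $b=\frac1{60}\ln N$.

**Lemma 3.4** *Let $\Delta\le N$ be a positive integer with $q_\ell\Delta\le b$. There is a vector $w\in H_0$ with $\|w\|=1$ such that*
$$\Pr[\|A_\Delta w\|<1/N]=O(N^{-3}).$$

**Proof:** We first simplify the splits. Replace $U$ by $1/2$ if both indices are heavy. If exactly one index is heavy, give the whole sum to it. Otherwise keep $U$. Call the resulting split $\bar U$ and the resulting product $\bar A_t$.

We have $\mathrm E|U-\bar U|\le R^{-1/2}$, so $\mathrm E\|A_\Delta w-\bar A_\Delta w\|\le2\Delta R^{-1/2}\le2N^{-4}$. By Markov's inequality, it suffices to show that $\|\bar A_\Delta w\|\ge2/N$ with probability $1-O(N^{-3})$.

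**Case I:** Let $S_\ell=\{h\}$. Take $w(h)=-1/2$ and $w(i)=1/(2(n-1))$ for $i\ne h$. Let $D_t\in\mathbb R_+^{n-1}$ be the restriction of $2(n-1)\bar A_tw$ to the indices other than $h$. Then $D_0=\mathbf 1$ and
$$\|\bar A_tw\|=\langle\mathbf 1,D_t\rangle/(n-1).$$
A pair $\{h,j\}$ sets $D(j)$ to zero, and every other pair is split uniformly. It suffices to show that $\langle\mathbf 1,D_\Delta\rangle\ge1$ with probability $1-O(N^{-3})$.

Given the selected pair $\{i,j\}$, the mean update of $D$ is an orthogonal projection $\Pi_{ij}$. It either averages two coordinates or sets one to zero. Thus $P=\sum p_{ij}\Pi_{ij}$ is symmetric with spectrum in $[0,1]$, and $\langle\mathbf 1,P\mathbf 1\rangle=n-1-q_\ell$. Jensen's inequality for the spectral measure gives
$$\langle\mathbf 1,P^\Delta\mathbf 1\rangle\ge(n-1)\Big(1-\frac{q_\ell}{n-1}\Big)^\Delta\ge(n-1)e^{-2b/n}=(n-1)n^{-1/4}.\tag{6}$$

Put $\psi_t=P^{\Delta-t}\mathbf 1\in[0,1]^{n-1}$. Then $\Phi_t=\langle\psi_t,D_t\rangle$ is a martingale. It starts at the left side of (6) and ends at $\langle\mathbf 1,D_\Delta\rangle$. Its $t$th increment is $Y_t$ minus the conditional mean of $Y_t$, where
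$$Y_t=\langle\psi_t,D_t-D_{t-1}\rangle.$$

The vector $D_t-D_{t-1}$ has the form $\delta(e_i-e_j)$ or $\delta e_j$ with $|\delta|\le\|D_{t-1}\|_\infty$. It lies in the kernel of the selected projection. Therefore
$$|Y_t|\le\|D_{t-1}\|_\infty,\qquad \mathrm E[Y_t^2\mid\text{past}]\le2\|D_{t-1}\|_\infty^2\,\langle\psi_t,(I-P)\psi_t\rangle.$$
Moreover $\sum_{t=1}^{\Delta}\langle\psi_t,(I-P)\psi_t\rangle\le n$, because $\sum_{r<\Delta}\lambda^{2r}(1-\lambda)\le1$ for $\lambda\in[0,1]$.

To bound $\|D_t\|_\infty$, apply the same updates to an independent vector of i.i.d. standard exponentials. The conditional mean of the result, given the updates, is $D_t$. Skipping the updates that involve $h$ can only increase the result, and then its coordinates remain standard exponentials. By Jensen's inequality, $\mathrm E\,e^{D_t(i)/2}\le2$. Hence
$$\Pr\Big[\max_{t\le\Delta}\|D_t\|_\infty>n^{1/8}\Big]\le2nN\exp(-n^{1/8}/2).\tag{7}$$

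Stop $\Phi$ when $\|D_t\|_\infty$ first exceeds $n^{1/8}$. Apply Theorem 3.5, stated after this proof, with $B=2n^{1/8}$, $v=2n^{5/4}$ and $a=n^{3/4}/2$. By (6), the stopped martingale ends below $1$ with probability $\exp(-\Omega(n^{1/4}))$. Since $N\le n^5$, this probability and (7) are both $O(N^{-3})$.

**Case II:** Let $w$ equal $(1,1,-2)/4$ on $S_\ell$ and zero elsewhere. The vector $\bar A_tw$ stays supported on $S_\ell$, where it is a permutation of $(a,a,-2a)$ for some $a$. A pair inside $S_\ell$ either leaves the vector unchanged or halves its norm. Other pairs do nothing.

The probability that at least $\ln N$ of the $\Delta$ pairs lie in $S_\ell$ is at most $(eb/\ln N)^{\ln N}\le N^{-3}$. Outside this event, $\|\bar A_\Delta w\|\ge2^{-\ln N}\ge2/N$. □

**Theorem 3.5** (Freedman [5]) *Let $\Phi_0,\dots,\Phi_\Delta$ be a martingale whose increments have absolute value at most $B$ and whose conditional variances sum to at most $v$. Then, for $a>0$,*
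$$\Pr[\Phi_\Delta\le\Phi_0-a]\le\exp\Big(-\frac{a^2}{2(v+aB)}\Big).$$

### 3.4 Crossing a Window

Lemma 3.4 gives one slow direction for the linear chain. We now show that the real chain is delayed by it, whatever happened in the earlier windows.

In this subsection $\ell$ remains fixed, and **all lengths are measured in units of $Q^{\ell+1/2}$**. The window becomes $[N^{-100},N^{100}]$, and Lemma 3.1(c) applies to $r\in[N^{-60},N^{60}]$. Lemma 3.3 is unaffected by the change of units.

We run the real chain and $A_t$ together, with the same pairs. If $N^{-60}\le|k|<N^{50}$, where $k$ is the pair sum of the real chain, we couple the splits $V$ and $U$ maximally. Otherwise we take them independent. In both cases $U$ has its Beta law given the past and the pair, so $A_t$ has the law of Section 3.3.

The next lemma adapts the proportional coupling of [14] to splits that depend on the scale.

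**Lemma 3.6** *Let $z,w\in\mathbb R^n$ with $\|w\|\le1$. The process $(u_t,A_t)$ with $u_0=z$ can be coupled with a real chain $(u_t')$ started at $z+w$ so that, for each $t\le N$,*
$$\|u_t'-u_t-A_tw\|\le N^{-58}$$
*with probability $1-O(N^{-29})$.*

**Proof:** Use the same pairs for $u'$. We arrange that each step *succeeds* with conditional probability $1-O(N^{-30})$. Success means that $u'-u$ undergoes the linear update with split $U$, up to an error of norm at most $4N^{-60}$. Linear updates do not increase the norm, so summing over the steps gives the lemma.

Suppose that all earlier steps succeeded. Let $k$ and $k'$ be the pair sums of $u$ and $u'$, and put $d=k'-k$. Then $|d|\le2$. We must choose the split $V'$ of $u'$ with its correct conditional law.

**Case 1:** $|k|<N^{50}$. Couple $V'$ maximally with $U$. Each of $|k|,|k'|$ is either below $N^{-60}$ or in the range of Lemma 3.1(c). So, with probability $1-O(N^{-30})$, both $|Vk-Uk|$ and $|V'k'-Uk'|$ are at most $N^{-60}$. The step then succeeds.

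**Case 2:** $|k|\ge N^{50}$. Now $U$ and $V$ are independent. Put
$$\tilde V=\frac{Vk+Ud}{k'}=(1-\lambda)V+\lambda U,\qquad\lambda=\frac d{k'}=O(N^{-50}).$$
Given $U$, this affine map of $V$ moves each point of $[0,1]$ by at most $|\lambda|$. By Lemma 3.1(a), the density of $V$ is at most $11R$ and its superlevel sets are intervals. Integrating over the levels shows that the laws of $\tilde V$ and $V$ differ by $O(R|\lambda|)$ in total variation.

By Lemma 3.1(b), the densities $\varphi_{ij}^{|k|}$ and $\varphi_{ij}^{|k'|}$ also differ by $O(R|\lambda|)$ in total variation. So we can take $V'=\tilde V$ with probability $1-O(N^{-40})$. The new difference on the pair is then exactly $(Ud,(1-U)d)$. □

The joint law of $(u_t,A_t)$ does not depend on $w$, so we may average over $w$. We first use this to show that a large displacement is felt in every coordinate.

**Lemma 3.7** *For $s\le N$,*
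$$\Pr\Big[\|u_s\|\ge N^{100},\ \min_i|u_s(i)|\le N^{-20}\Big]=O(N^{-3}).$$

**Proof:** For $i\ne j$ let
$$F=\{u\in H_0\mid |u(j)|\ge N^{99},\ |u(i)|\le N^{-20}\}.$$
The event in the lemma is covered by fewer than $n^2\le N$ events of the form $u_s\in F$. So it suffices to show that $\Pr[u_s\in F]=O(N^{-4})$.

Let $a\in[0,1]$, and let $\eta$ be a probability vector. We move from $H_0$ to $H_a$ by adding $ae_j$ at time $s$, and we return by subtracting $a\eta$ at time $0$. Lemma 3.3 gives
$$\begin{aligned}\Pr[u_s\in F]&\le2\int_F\rho_s(u+ae_j)\,du\\ &\le2\int_{H_a}\rho_s(u)\,\mathbf 1\{|u(i)|\le N^{-20}\}\,du\\ &=2\int_{H_0}\rho_0(z+a\eta)\,\Pr\nolimits_{z+a\eta}\big[|u_s(i)|\le N^{-20}\big]\,dz.\end{aligned}$$

The length $Q^{L+2}$ is at least $N^{300}$ units, so $\rho_0(z+a\eta)\le2\rho_0(z)$. Lemma 3.6 now gives
$$\Pr[u_s\in F]\le4\Pr\big[|u_s(i)+a\,(A_s\eta)(i)|\le2N^{-20}\big]+O(N^{-29}).\tag{8}$$

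Average (8) over a uniform $a\in[0,1]$ and $\eta\sim\mathrm{Dirichlet}(\theta)$, independent of each other and of $(u_s,A_s)$. Put $\bar\theta=\sum_l\theta_l\le4R$. Then $(A_s\eta)(i)\sim\mathrm{Beta}(\theta_i,\bar\theta-\theta_i)$, which is the law of an order statistic of $\bar\theta-1$ uniform variables. So $(A_s\eta)(i)<N^{-16}$ has probability at most $4N^{-6}$.

If $(A_s\eta)(i)\ge N^{-16}$, the values of $a$ that satisfy the event in (8) lie in an interval of length at most $4N^{-4}$. This proves the claim. □

**Lemma 3.8** *Let $s\le N$, and let $\Delta$ be as in Lemma 3.4. Then*
$$\Pr\big[\|u_s\|\ge N^{100},\ \|u_{s+\Delta}\|<N^{-100}\big]=O(N^{-3}).$$

**Proof:** Put
$$\chi(z)=\Pr\nolimits_z[\|u_\Delta\|<N^{-100}],\qquad G=\{u\in H_0\mid\min_i|u(i)|>N^{-20}\}.$$
By Lemma 3.7 and the Markov property, it suffices to show that $\int_G\rho_s\chi=O(N^{-3})$.

Let $w$ be the vector of Lemma 3.4, and let $0\le a\le N^{-32}$. For $u\in G$, Lemma 3.3 gives $\rho_s(u)\le2\rho_s(u-aw)$. Hence
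$$\int_G\rho_s\chi\le2\int_{H_0}\rho_s(z)\,\chi(z+aw)\,dz.\tag{9}$$
By Lemma 3.6,
$$\chi(z+aw)\le\Pr\nolimits_z\big[\|u_\Delta+aA_\Delta w\|\le2N^{-58}\big]+O(N^{-29}).$$

If $\|A_\Delta w\|\ge1/N$, the values of $a$ that satisfy this event lie in an interval of length at most $4N^{-57}$. By Lemma 3.4, the average of $\chi(z+aw)$ over $a\in[0,N^{-32}]$ is therefore $O(N^{-3})$, uniformly in $z$. Averaging (9) over $a$ completes the proof. □

### 3.5 Mixing Time

We return to the original units.

**Proof of Theorem 2.1** Put $\mu=\min\{L,|\mathcal S|\}$. A pair contributes to the loads of at most two members of $\mathcal S$, so
$$\sum_{\ell=1}^Lq_\ell\le2\lceil L/|\mathcal S|\rceil\le4L/\mu.$$
Thus there are $J=\lceil L/2\rceil$ windows $\ell_1>\dots>\ell_J$ with load at most $8/\mu$.

Put $\Delta=\lfloor b\mu/8\rfloor$ and $T=J\Delta$. Since $b\ge8$, we have $T\ge Lb\mu/32$. Since $b\mu\le n^2\ln N$, (1) gives $T\le N$.

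Lemma 3.8, applied to window $\ell_j$, says that
$$\Pr\big[\|u_{(j-1)\Delta}\|\ge Q^{\ell_j+1},\ \|u_{j\Delta}\|<Q^{\ell_j}\big]=O(N^{-3}).$$
Suppose that none of these $J\le N$ events occurs and that $\|u_0\|\ge Q^{L+1}$. Induction on $j$ then gives $\|u_{j\Delta}\|\ge Q^{\ell_j}$ for all $j$. In particular, $\|u_T\|\ge Q$.

By (4), there is therefore a point $z\in H_0$ with $\|z\|\le Q^{L+3}$ and $\Pr_z[\|u_T\|\ge Q]=1-O(N^{-2})$. Lemma 3.2 gives a state of $\Xi$ from which $X_T=m$ has probability $O(1/N)$. Comparing with (3), we obtain
$$\tau_p(1/4)>T\ge Lb\mu/32.$$

In Case I we have $\ln N\le5\ln n$. So (1) gives $Lb=\Omega(n\ln K)$ and $\mu=\Omega(\min\{n,\ln K/\ln n\})$. In Case II, $Lb=\Omega(\ln K)$ and $\mu\ge n^2/25$. Both cases give the stated bound, and the distribution of Section 3.1 does not depend on $p$. □

## 4 Perfect Sampler

### 4.1 The Network

We name the nodes $0,1,2,3$. Let $\alpha_0=s_0=1$ and
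$$\alpha_i=M^{i-1},\qquad s_i=100\cdot2^i\,\alpha_i\qquad(i=1,2,3).$$
Put $z_i=s_i/\alpha_i$, so that $(z_0,z_1,z_2,z_3)=(1,200,400,800)$. Then $f_i(y)/f_i(y-1)\ge1/z_i$ for all $y\ge1$.

For $z\in\{1,100,200,400\}$, let $B_z=\{i\mid z_i>z\}$. For $i\in B_z$, let $\nu_i^z(y)\propto f_i(y)z^y$ on $\mathbb Z_+$. Let $\nu^z$ be the product of these laws over $B_z$.

For $i\in B_z$ we have $s_i\ge2z\alpha_i$. So the ratio $\nu_i^z(y)/\nu_i^z(y-1)$ is at most $1/2$ for $y\ge2z\alpha_i$. It is at least $2$ for $1\le y\le z\alpha_i/2$. Summing geometric series gives
$$\sum_yy\,\nu^z_i(y)\le(2z+2)\alpha_i,\qquad\nu_i^{100}\{y\ge50\alpha_i\}\ge\tfrac12.\tag{10}$$

**Lemma 4.1** *Let $(X_t)$ be $\mathcal M_p$ started at $x$, for any $p$. For $j\in B_z$ and $t\ge0$,*
$$\mathrm E\,X_t(j)\le\frac{(2z+2)\alpha_j}{\nu^z\{y\mid y\ge x\text{ on }B_z\}}.$$

**Proof:** Define a chain $(Y_t)$ on $\mathbb Z_+^{B_z}$ that uses the same pairs as $(X_t)$. A pair inside $B_z$ receives the usual update. If only one index $i$ of the pair is in $B_z$, resample $Y(i)$ from $\nu_i^z$. Other pairs do nothing. This chain preserves $\nu^z$.

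We can maintain $X_t\le Y_t$ on $B_z$. For a pair inside $B_z$, this follows from the alternating inequalities.

Consider a pair with $i\in B_z$, $i'\notin B_z$ and sum $k$ in $X$. The density of the new $X(i)$ with respect to $\nu_i^z$ is proportional to $f_{i'}(k-l)z^{-l}$ for $l\le k$, and is zero for $l>k$. It is non-increasing in $l$, because $z_{i'}\le z$. So the new $X(i)$ is stochastically dominated by $\nu_i^z$.

Start $Y$ from $\nu^z$ conditioned on $y\ge x$. At every time its law is at most $\nu^z/\nu^z\{y\ge x\}$. The claim follows from (10). □

Take $z=1$, $x=Ke_0$ and $p$ uniform, and let $t\to\infty$. Lemma 4.1 gives
$$\mathrm E_\pi X(i)\le4\alpha_i\qquad(i=1,2,3).\tag{11}$$

### 4.2 Expected Running Time

**Proof of Theorem 2.2** Fix an ordering and a distribution $p$ on its consecutive pairs. At least one of the two interior nodes, say $j$, is different from $0$.

Let $A$ be the non-empty set of nodes on the side of $j$ that does not contain $0$. Let $i$ be the node of $A$ with the largest name. Write $X(A)=\sum_{a\in A}X(a)$. By (11) and $M\ge2$, we have $\mathrm E_\pi X(A)\le8\alpha_i$.

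Customers can leave $A$ only by moving to $j$. Hence
$$X_0(A)-X_t(A)\le\sum_{s=1}^tX_s(j).\tag{12}$$

**Case 1:** $i>j$. Put $\lambda=\alpha_i$. Start with $50\lambda$ customers at $i$ and the rest at $0$. Lemma 4.1 with $z=100$, together with (10), gives
$$\mathrm E X_s(j)\le404\alpha_j\le404\lambda/M.$$

**Case 2:** $i<j$. Put $\lambda=M^3$. Start with all $K=50\lambda$ customers at $i$. For $z=z_i\le400$, this state vanishes on $B_z$, and $j\in B_z$. Lemma 4.1 gives
$$\mathrm EX_s(j)\le802\alpha_j\le802\lambda/M.$$

In both cases $X_0(A)=50\lambda$, and $\pi\{X(A)\ge32\lambda\}\le1/4$ by Markov's inequality. For $t\le M/200$, (12) gives
$$\Pr[X_t(A)<32\lambda]\le\frac{802\,t}{18M}<\frac14.$$
So the total variation distance from $\pi$ exceeds $1/2$ at all these times. Thus $\tau_p(1/4)>M/200$.

If $t$ updates send all states to one state, they make the chain above agree with a stationary copy. The probability of coalescence within $\lfloor M/200\rfloor$ steps is therefore less than $1/2$. This proves the statement about CFTP. In particular, its expected number of transitions is at least $M/400=\Omega(K^{1/3})$. □

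## 5 Concluding Remarks

We have shown that for $n\ge3$ and $K\ge n^{\max\{n,C\}}$, uniform pair selection is optimal in the worst case up to a constant factor, even against probabilities tuned to the target. For $n^C\le K\le n^n$ we obtain $\Omega(n\ln^2K/\ln n)$, and we have not proved a matching upper bound throughout that range. We made no attempt to optimize $c$ or $C$.

Theorem 2.1 concerns the worst initial state, as does the upper bound of [7]. Its target is concentrated at one point, so the theorem measures the time needed to arrive from far away. It says nothing about warm starts, or about selection rules that depend on the time or on the current state.

Two questions remain. One is whether tuning can improve the leading constant of $\binom n2\ln K$ in the worst case. The other is whether $1/3$ is the exact worst-case exponent of $K$ for the perfect sampler on Jackson networks with a fixed number $n\ge4$ of optimally ordered nodes.
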